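# The Dimension Threshold of Dual Likelihood Confidence Regions for Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence statements about causal effects must account for a causal structure that is learned from the same data. For linear Gaussian models with equal error variances, recent work obtains closed-form confidence regions by inverting dual likelihood ratio tests over all causal orderings. These regions are asymptotically conservative for a fixed number $d$ of variables. In this article, we determine up to logarithmic factors the sample size $n$ at which this guarantee breaks down when $d$ grows. The regions keep their asymptotic level uniformly over the model if $n/d^{5/2}\to\infty$. Their worst-case coverage tends to zero if $d\log^3d\le n\le d^{5/2}/\log^Cd$, for an absolute constant $C$. For $n\ge d^2$ in this range, we construct models in which the regions reverse a causal direction with probability tending to one, and we show that the smallest valid critical value is $d+(1+o(1))d^3/(24n)$. A degrees-of-freedom correction retains the closed form and restores asymptotic validity whenever $n\ge2d$.

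**MSC:** Primary 62D20, 62H22.

**Keywords:** linear structural causal models, causal effects, dual likelihood, uniform coverage, growing dimension.

## 1. Introduction

When a causal structure is learned from observational data, a confidence statement about an intervention has to reflect both the choice of the structure and the estimation of the effect. Linear Gaussian structural causal models with equal error variances are a natural setting for this problem, because their structure is identifiable (Peters and Bühlmann, 2014; Chen, Drton and Wang, 2019). For these models, Strieder et al. (2021) and Strieder and Drton (2023) invert likelihood ratio tests over all causal orderings. Strieder and Drton (2024) pass to the dual likelihood and obtain confidence regions in closed form. The regions are calibrated through a chi-square upper bound on the test statistic. They are asymptotically conservative for fixed dimension $d$, and they cover at least 99% of the time in the reported, correctly specified experiments with $d=10$.

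We ask how far this guarantee extends when $d$ grows with the sample size $n$. To our knowledge, this question has not been studied. High-dimensional work on equal variances treats graph recovery under sparsity and signal strength conditions (van de Geer and Bühlmann, 2013; Gao, Tai and Aragam, 2022). The lower bounds of Zhao (2026) concern interval length in fixed dimension. Closest in spirit are Portnoy (1988) and He et al. (2021), who study the dimensions up to which chi-square approximations hold for regular likelihood ratio statistics. Here, a breakdown of the approximation would only affect the upper bound and need not harm coverage. The actual statistic uses the best of $d!$ orderings as its benchmark, and the region is a union over all accepted orderings.

We show that the threshold for coverage is $n=d^{5/2}$, up to logarithmic factors, in the worst case over all equal variance models (Section 3). The main step is a counterexample (Section 4). In it, one wrong ordering fits almost all of the sampling noise, while no ordering with the correct direction of a certain edge improves appreciably on the truth. For $d^2\le n\le d^{5/2}/\log^Cd$, the example identifies the necessary increase of the critical value, including its constant. It also applies to the classical likelihood ratio regions. A simpler example in Appendix A covers smaller samples, and Section 3.2 gives a correction. We discuss limitations in Section 5.

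## 2. Background

In this section, we recall the model and put the dual likelihood regions in a convenient form.

### 2.1. Causal Effects and Causal Orderings

We observe $n\ge d$ independent copies of $X\sim N(0,\Sigma)$ in $\mathbb R^d$, $d\ge2$, with sample covariance $\widehat\Sigma$. We identify a complete DAG $G$ with its ordering $<_G$. The sets $p(k)$ and $d(k)$ contain the nodes before and after $k$, and $\pi_G(k)=|p(k)|+1$ is the position of $k$. Conditional covariances are written $\Sigma_{k,l|P}$.

The model $\mathcal M$ contains all $\Sigma$ for which some ordering $G_0$ satisfies $\Sigma_{k,k|p(k)}=\sigma^2$ for all $k$. The errors $\varepsilon_k$ are the corresponding regression residuals. By scale invariance, we take $\sigma^2=1$. If $i<_{G_0}j$, the total causal effect $\mathcal C(i\to j)$ is the coefficient of $X_i$ in the regression of $X_j$ on $(X_i,X_{p(i)})$. Otherwise, it is zero.

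### 2.2. Confidence Regions from the Dual Likelihood

Maximizing the dual likelihood over orderings amounts to minimizing

$$T(G):=\sum_k(\widehat\Sigma^{-1})_{k,k|d(k)}=\sum_k\frac1{\widehat\Sigma_{k,k|p(k)}}.$$

Let $T_{\min}$ be the minimum. For $i<_Gj$, let $\hat\psi_G$ be the sample coefficient of $X_i$ in the regression of $X_j$ on $(X_i,X_{p(i)})$. Completing the square in the constrained optimum of Strieder and Drton (2024) gives

$$T_\psi(G):=T(G)+\frac{(\psi-\hat\psi_G)^2}{\widehat\Sigma_{j,j|p(i)\cup\{i\}}}.$$

For critical values $q\ge q_0\ge0$, define

$$\mathcal R(i\to j):=\bigcup_{G:\,i<_Gj}\big\{\psi:T_\psi(G)\le T_{\min}e^{q/(dn)}\big\}\ \cup\ \Big\{0:\min_{G:\,j<_Gi}T(G)\le T_{\min}e^{q_0/(dn)}\Big\}.$$

Their region is the one with the *standard* values $q=\chi^2_{d,1-\alpha}$ and $q_0=\chi^2_{d-1,1-\alpha}$. We call $G$ *plausible* if $T(G)\le T_{\min}e^{q/(dn)}$. Only plausible orderings contribute to the region. The worst-case coverage is

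$$P_{\min}:=\inf_{\Sigma\in\mathcal M,\ i\ne j}P_\Sigma\big(\mathcal C(i\to j)\in\mathcal R(i\to j)\big).$$

Throughout, we write

$$\tau:=\sqrt{2/n},\qquad\rho:=d/\sqrt n,\qquad\Delta:=\frac{d^3}{24n},\qquad\varphi(x):=e^{-x}-1+x\ge0,$$

$$y_k(G):=\frac1\tau\Big(\log\widehat\Sigma_{k,k|p(k)}+\frac{d-1}{2n}\Big),\qquad\mu^G_k:=\frac{\pi_G(k)-(d+1)/2}{\sqrt{2n}}.$$

The vector $\mu^G$ records that later nodes lose more degrees of freedom. It satisfies $\|\mu^G\|^2=\Delta(1-d^{-2})$. The sum $\sum_ky_k(G)$ does not depend on $G$, because $\prod_k\widehat\Sigma_{k,k|p(k)}=\det\widehat\Sigma$. Unmarked norms are Euclidean or spectral, and "w.h.p." means with probability tending to one.

## 3. Coverage of the Confidence Regions in Growing Dimension

### 3.1. The Threshold

Our main result is the following.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$. There is an absolute constant $C$ such that the following hold.*

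*a) If $n/d^{5/2}\to\infty$, the standard critical values give $\liminf P_{\min}\ge1-\alpha$.*

*b) If $d\to\infty$ and $d\log^3d\le n\le d^{5/2}/\log^Cd$, the standard critical values give $P_{\min}\to0$.*

*c) If $d\to\infty$ and $d^2\le n\le d^{5/2}/\log^Cd$, the infimum of all $q=q_0$ with $P_{\min}\ge1-\alpha$ is*

$$d+(1+o(1))\frac{d^3}{24n}.$$

*Proof.* In a), we have $\Delta=o(\sqrt d)$. The claim follows from Lemma 3.3 below, since the distribution functions of $(\chi^2_k-k)/\sqrt k$, $k\ge1$, are equicontinuous.

The standard values are $d+O(\sqrt d)$. Hence b) follows from Theorem 3.2 for $n\ge d^2/\log^3d$, where $\kappa\Delta/\sqrt d\to\infty$, and from Proposition A.1 for smaller $n$.

In c), we have $\Delta/\sqrt d\to\infty$. Lemma 3.3 gives the upper bound, and Theorem 3.2 with $\kappa=1$ gives the lower bound. ∎

The counterexample near the threshold shows more than undercoverage.

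**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $d\to\infty$ with $d^2/\log^3d\le n\le d^{5/2}/\log^Cd$, and put $\kappa:=\min(1,\sqrt{2n}/d)$. There exist $\Sigma=\Sigma_{n,d}\in\mathcal M$ with $\|\Sigma-I_d\|\to0$ and nodes $i,j$ with*

$$\mathcal C(j\to i)>0,\qquad\mathcal C(i\to j)=0,$$

*such that for every fixed $\gamma\in(0,1)$ and all critical values $q_0\le q\le d+(1-\gamma)\kappa\Delta$, w.h.p.*

$$\mathcal R(j\to i)=\{0\},\qquad\mathcal R(i\to j)\subset(0,\infty).$$

Thus, the regions deny the effect that exists and assert the one that does not. We prove Theorem 3.2 in Section 4. The positive statements rest on the next lemma.

**Lemma 3.3.** *Let $n\to\infty$ with $n\ge d^2$, let $G_0$ be a true ordering, and let $\psi=\mathcal C(i\to j)$. Put $\lambda:=nd\log(T_\psi(G_0)/T_{\min})$ if $i<_{G_0}j$, and $\lambda:=nd\log(T(G_0)/T_{\min})$ otherwise. Uniformly over $\Sigma\in\mathcal M$ and $i\ne j$,*

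$$\lambda\le Y+\Delta+O_P(\sqrt\Delta)+o_P(\sqrt d),$$

*where $Y\sim\chi^2_d$ in the first case and $Y\sim\chi^2_{d-1}$ in the second.*

*Proof.* Let $G_0=(1,\dots,d)$ and $\nu_k=n-k+1$. Apply Gram–Schmidt to the data vectors of the errors. The resulting triangular matrix $\Gamma$ has independent entries, with $Y_k:=\Gamma_{kk}^2\sim\chi^2_{\nu_k}$ and $\Gamma_{kl}\sim N(0,1)$ for $k<l$ (Muirhead, 1982, Theorem 3.2.14). Moreover, $Y_k=n\widehat\Sigma_{k,k|p(k)}$. The inequality of arithmetic and geometric means gives $T_{\min}\ge d(\det\widehat\Sigma)^{-1/d}$. Hence

$$nd\log\frac{T(G_0)}{T_{\min}}\le n\min_c\sum_k\varphi\big(\log(Y_k/n)-c\big),\tag{3.1}$$

because the minimum equals $d$ times the log-ratio of the two means of the numbers $n/Y_k$.

Let $g_k\sim N(0,1)$ be the quantile transform of $Y_k$. The $L^1$ Berry–Esseen theorem (Goldstein, 2010) gives

$$\mathbb E\big|Y_k-\nu_k-\sqrt{2\nu_k}\,g_k\big|=O(1).\tag{3.2}$$

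Expanding the logarithm, we obtain $y(G_0)=g-\mu^{G_0}+e$ with $\|e\|_1=O_P(\rho+\rho^2+\rho^3)=O_P(\rho)$. Now take $c$ in (3.1) to be the average of the $\log(Y_k/n)$, and use $\varphi(x)=x^2/2+O(|x|^3)$. With $\bar g$ the average of the $g_k$, the right side of (3.1) is at most

$$\|g-\bar g\mathbf 1-\mu^{G_0}\|^2+O_P(\rho\sqrt{\log d})\le\|g-\bar g\mathbf 1\|^2+\Delta+O_P(\sqrt\Delta)+o_P(\sqrt d).$$

This settles the second case.

If $i<j$, then $X_j-\psi X_i$ is a linear function of $X_{p(i)}$ plus $\sum_{l>i}c_l\varepsilon_l$, with $c\neq0$. The variable $g_0:=\sum_{l>i}c_l\Gamma_{il}/\|c\|$ is standard normal and independent of all $Y_k$. We have

$$T_\psi(G_0)-T(G_0)=\frac{ng_0^2}{Y_iY'},\qquad Y':=\frac{n\widehat\Sigma_{j,j|p(i)\cup\{i\}}}{\|c\|^2}\sim\chi^2_{n-i}.\tag{3.3}$$

This adds at most $g_0^2+o_P(1)$ to the statistic. ∎

### 3.2. A Degrees-of-Freedom Correction

The term $\Delta$ can be removed by the adjustment familiar from the variance test of Bartlett (1937). Let $\nu_k=n-|p(k)|$. Multiply the $k$-th summand of $T(G)$ by $\nu_k/n$, and multiply the quadratic term of $T_\psi(G)$ by $\nu_i/n$. The weights depend only on $|d(k)|$, so the closed form and the bottom-up decomposition are unchanged.

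**Proposition 3.4.** *Use these weights, and multiply the standard critical values by $n/(n-d)$. If $n\to\infty$ with $n\ge2d$, then $\liminf P_{\min}\ge1-\alpha$.*

*Proof.* The product of the weights does not depend on $G$. Thus, (3.1) holds for the weighted statistic with $Y_k/\nu_k$ in place of $Y_k/n$. For bounded $d$, the proof of Lemma 3.3 applies without the term $\mu^{G_0}$.

For $d\to\infty$, the choice $c=0$ gives the bound

$$\frac n{n-d}\sum_k\nu_k\varphi\big(\log(Y_k/\nu_k)\big).$$

The summands are independent, with mean $1+O(1/n)$, variance $2+o(1)$ and bounded fourth moments. So their sum is asymptotically $N(d,2d)$, as are $\chi^2_d$ and $\chi^2_{d-1}$. By (3.3), the effect constraint adds $O_P(1)$. Passing to subsequences covers general $d$. ∎

## 4. Construction of the Counterexample

We first describe the idea informally. Moving a node past a correlated node lowers its residual variance. We arrange most nodes in *layers*, and attach to each layer two *rulers* of auxiliary nodes. A layer node can cancel its sampling noise by passing a suitable number of ruler nodes, which transfers the noise to the ruler. The transfers from consecutive layers cancel each other, but only if a tree of heavier edges, the *lock*, is reversed. The lock can only be reversed as a whole, and it contains the edge of interest.

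### 4.1. The Model

Let $K:=\lceil\log^{C_0}d\rceil$, where $C_0$ is a large absolute constant. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le b\log^cd$ for all large $d$, with an absolute $c$ that does not depend on $C_0$. The symbol $\asymp$ hides only absolute constants. With $C=5C_0+1$, the assumptions of Theorem 3.2 imply

$$d^{-1/4}\le\rho\lesssim1,\qquad K^5\sqrt d\lesssim\Delta\lesssim d.\tag{4.1}$$

**Nodes.** Put

$$H:=\lfloor d^{1/4}/K^2\rfloor,\qquad L:=2K^3H,\qquad h_m:=\lceil\min(m,L-m)/K^3\rceil\quad(0\le m\le L).$$

Let $J:=\sum_mh_m$, let $N$ be the largest even integer with $(2N+6)J\le d$, and let $s:=2NH$. Then

$$J\asymp\sqrt d/K,\qquad N\asymp K\sqrt d,\qquad s\asymp d^{3/4}/K,\qquad\rho s\lesssim\Delta/K.\tag{4.2}$$

For $1\le m\le L$, the layer $F_m$ has $s_m:=N(h_{m-1}+h_m)\le s$ nodes. For $1\le m<L$, we add six sets of $h_m$ nodes each. The true ordering $G_0$ is

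$$F_1,\ U_1,A_1,B_1,B_1',A_1',U_1',\ F_2,\ U_2,A_2,\ \dots,\ U'_{L-1},\ F_L,$$

followed by the remaining nodes, which are isolated. Fewer than $10J$ nodes lie outside the layers. We now define an undirected graph with edge weights $w_{kl}$.

**Scores.** Let $\eta:=\min(1,\rho/\sqrt2)=\kappa\rho/\sqrt2$, and let $\Phi$ be the standard normal distribution function. For $1\le r\le s_m$, put

$$x_{m,r}:=\frac{r-1/2}{s_m},\qquad\zeta_{m,r}:=s_m\int_{(r-1)/s_m}^{r/s_m}\Phi^{-1}(x)\,dx,\qquad z_{m,r}:=\zeta_{m,r}-\eta\big(x_{m,r}-\tfrac12\big).$$

Since $(\Phi^{-1})'>1$, the scores $z_{m,r}$ increase in $r$. They are antisymmetric about the middle rank and bounded by $\log d$. The positive ones sum to $c_\eta s_m$, where $c_\eta:=(2\pi)^{-1/2}-\eta/8\in(1/4,1/2)$.

**The lock.** Let $W:=c_\eta N$. Enumerate the nodes of $\bigcup A_m$, $\bigcup B_m$, $\bigcup B_m'$ and $\bigcup A'_m$ in the order $G_0$ as $a_t,b_t,b_t',a_t'$, for $1\le t\le J$. The lock has three kinds of edges:

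- the edges of the path $b_1',b_1,b_2',b_2,\dots,b_J',b_J$, each of weight $W$;
- the edges $a_tb_t$ of weight $2W$, except that $a_Jb_J$ has weight $W$;
- the edges $b_t'a_t'$ of weight $2W$, except that $b_1'a_1'$ has weight $W$.

When edges are directed by $G_0$, incoming and outgoing weights agree at each $b_t$ and each $b_t'$. Let $\Lambda_m$ be the total weight between $A_m$ and $B_m$, and $\Lambda'_m$ the total weight between $B'_m$ and $A_m'$. Both lie in $[(2h_m-1)W,2h_mW]$.

**The rulers.** Fix $m<L$. For $r>s_m/2$, let

$$f_r:=\lceil h_mz_{m,r}/\log d\rceil\in\{1,\dots,h_m\},\qquad\omega_m:=\Lambda_m\Big/\sum_{r>s_m/2}f_r.$$

Join every node of $F_m$ to every node of $U_m$ with weight $\omega_m$. The $v$-th node of $U_m$ has *load* $\ell_v:=\omega_m\,\#\{r:f_r\ge v\}$, and the loads sum to $\Lambda_m$. Join this node to each $a_t\in A_m$ with weight $\ell_vw_{a_tb_t}/\Lambda_m$.

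Connect $U_m'$ to $F_{m+1}$ and $A_m'$ by the mirror image of this rule, using $\Lambda'_m$ and the values $|z_{m+1,r}|$ for $r\le s_{m+1}/2$.

We have $|\Lambda_m-c_\eta s_m|\le2W=O(s_m/h_m)$ and $0\le\sum_rf_r-c_\eta s_mh_m/\log d\le s_m$. Hence $|\omega_mh_m/\log d-1|\lesssim1/h_m$, and so

$$\omega_m\lesssim1/h_m,\qquad|\omega_mf_r-z_{m,r}|\lesssim1/h_m.\tag{4.3}$$

The same bounds hold for the mirror image.

**The covariance matrix.** Let $E_{kl}:=\sqrt{\tau w_{kl}}$, with zeros on the diagonal and at non-edges, and put $R:=I_d+E$. With $\delta_k:=\sum_lw_{kl}$, we have

$$\max_k\delta_k\lesssim N,\qquad\sum_k\delta_k\lesssim d,\qquad\|E\|^2\lesssim\tau s\lesssim d^{-1/4}.\tag{4.4}$$

The first two bounds follow from (4.3), which gives $\delta_k\lesssim1$ in the layers. For the third, each of the four families of ruler edges is a disjoint union of blocks of total weight $\tilde O(s)$, and the lock has maximum degree three.

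The graph has $O(dH)$ edges. It has no triangle, since edges only join cyclically consecutive types among $F,U,A,B,B',A',U'$.

Let $p_0(k)$ be the predecessors of $k$ in $G_0$. Define $\Sigma:=DRD$, where $D$ is diagonal with $D_{kk}^{-2}=R_{k,k|p_0(k)}$. Then $\Sigma\in\mathcal M$ with ordering $G_0$, and $\|\Sigma-I_d\|\to0$.

### 4.2. Reversal of the Causal Direction

Write $D^{-1}\widehat\Sigma D^{-1}=R+Z$ and $\xi_k:=Z_{kk}/\tau$. Standard Gaussian bounds (Vershynin, 2018, Theorems 2.8.1 and 4.6.1) give, w.h.p.,

$$\max_{k,l}|Z_{kl}|\lesssim\tau,\qquad\|Z\|=O(\sqrt{d/n}).\tag{4.5}$$

Layer variables are mutually independent, so their $\xi_k$ are independent standardized $\chi^2_n$ variables. An edge is *reversed* in $G$ if $G$ and $G_0$ order its endpoints differently. Define

$$u_k(G):=\sum_{l\in p_0(k)}w_{kl}-\sum_{l\in p(k)}w_{kl}.$$

This is the weight of the reversed edges that enter $k$ in $G_0$, minus the weight of the reversed edges that leave it. The proof of Theorem 3.2 uses three lemmas, which we prove in the following subsections.

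**Lemma 4.1.** *W.h.p., simultaneously for all orderings $G$,*

$$y(G)=\xi+u(G)-\mu^G+e(G),\qquad\|e(G)\|_1+\|e(G)\|^2\lesssim\Delta/K.$$

**Lemma 4.2.** *W.h.p., some ordering $G^*$ satisfies $\|y(G^*)\|^2\le(1-\kappa)\Delta+\tilde O(\Delta/\sqrt K)$.*

**Lemma 4.3.** *W.h.p., every ordering $G$ with $\|y(G)\|^2\lesssim d$ that reverses no edge of the lock satisfies $\|y(G)\|^2\ge d+\Delta-\tilde O(\Delta/K)$.*

*Proof of Theorem 3.2.* Put $Q(G):=n\sum_k\varphi(\tau y_k(G))$ and $S:=d-\tau\sum_ky_k(G)$. The number $S$ does not depend on $G$, and

$$T(G)=e^{(d-1)/(2n)}\big(S+Q(G)/n\big).$$

If either $Q(G)$ or $\|y(G)\|^2$ is $\tilde O(d)$, then $\tau\|y(G)\|_\infty\lesssim d^{-1/2}$, and hence $Q(G)=\|y(G)\|^2+\tilde O(\sqrt d)$. This applies to $G^*$. Also, $|S-d|\le\tau\sqrt d\,\|y(G^*)\|\lesssim1$. Since $q\lesssim d$, every plausible $G$ satisfies $Q(G)\le Q(G^*)+q+\tilde O(1)$. By Lemma 4.2,

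$$\|y(G)\|^2\le q+(1-\kappa)\Delta+\tilde O(\Delta/\sqrt K)\le d+\Delta-\gamma\kappa\Delta+\tilde O(\Delta/\sqrt K).\tag{4.6}$$

In particular, Lemma 4.1 gives $\|u(G)\|_\infty\lesssim\sqrt d\lesssim W/K$. For large $C_0$, this is less than $W$.

At each $b_t$ and $b'_t$, the value of $u(G)$ is a multiple of $W$. It vanishes only if all or none of the incident edges are reversed. These nodes form a path, so a plausible ordering reverses either the whole lock or none of it. As $\kappa\ge\log^{-3/2}d$, Lemma 4.3 and (4.6) exclude the second option when $C_0$ is large.

Take $j=b_1$ and $i=b_1'$. Then $j<_{G_0}i$, but $i<_Gj$ in every plausible $G$. For any set $P$ that avoids $i$ and $j$, the bounds $\delta_i,\delta_j\le4W$ give

$$R_{i,j|P}=\sqrt{\tau W}+O(\tau W),\qquad R_{i,i|P}=1+o(1),\qquad R_{j,j|P}=1+o(1).$$

Here $\tau W\to0$, so $\mathcal C(j\to i)>0$, while $\mathcal R(j\to i)=\{0\}$.

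Passing from $R$ to $R+Z$ changes these Schur complements by $O(\|Z\|)$. Since $\sqrt{\tau W}\asymp\sqrt K(d/n)^{1/4}$, we get $\hat\psi_G=(1+o(1))\sqrt{\tau W}$ for all $G$ with $i<_Gj$. Every point of $\mathcal R(i\to j)$ lies within $\tilde O(\sqrt{d/n})$ of some $\hat\psi_G$, because $T_{\min}(e^{q/(dn)}-1)\lesssim d/n$. Hence all these points are positive. ∎

Note that the classical likelihood ranks orderings by $\sum_k\widehat\Sigma_{k,k|p(k)}$. This replaces $\varphi(x)$ by $\varphi(-x)$ and leaves (4.6) unchanged. In the same model, the chi-square calibrated region of Strieder and Drton (2023) for $\mathcal C(j\to i)$ therefore equals $\{0\}$ w.h.p. as well. Their split likelihood ratio region has a finite-sample guarantee and is not affected.

### 4.3. Linearization over All Orderings

Consider the data vector of the population residual of $X_k$ given $X_{p(k)}$. Let $\theta_k(G)$ be the fraction of its squared length that lies in the span of the data vectors of $p(k)$.

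**Lemma 4.4.** *For any nonsingular $\Sigma$ and $n\ge d\to\infty$, w.h.p. all orderings satisfy*

$$\Big(\sum_k\big(\theta_k(G)-|p(k)|/n\big)^2\Big)^{1/2}=O\Big(\frac{d\log d}n\Big).$$

*Proof.* Fix $G$. Given the data of $p(k)$, the residual vector has a uniformly distributed direction. Thus the $\theta_k$ are independent, and $\sqrt{n\theta_k}$ is a 1-Lipschitz function of a uniform point on the sphere of radius $\sqrt n$, with second moment $|p(k)|$. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives

$$\mathbb E\exp\big(c(\sqrt{n\theta_k}-\sqrt{|p(k)|})^2\big)\le2$$

for an absolute $c>0$. By Markov's inequality and a union bound over $d!$ orderings, w.h.p. $\sum_k(\sqrt{n\theta_k}-\sqrt{|p(k)|})^2=O(d\log d)$ for all $G$. Multiplying each difference by $\sqrt{n\theta_k}+\sqrt{|p(k)|}=O(\sqrt{d\log d})$ proves the claim. ∎

*Proof of Lemma 4.1.* Fix $G$ and $k$, and put $P=p(k)$ and $\beta=R_{PP}^{-1}E_{Pk}$. Since there are no triangles, $E_{kP}E_{PP}E_{Pk}=0$. The Neumann series of $R_{PP}^{-1}$ therefore yields

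$$\log R_{k,k|P}=-\tau\sum_{l\in P}w_{kl}+O(\tau\delta_k\|E\|^2).$$

As $E$ has nonnegative entries, the series also gives

$$\|\beta\|^2\le4\tau\delta_k,\qquad\|\beta\|_1\le\bar\beta_k:=\sum_{r\ge1}(E^r\mathbf 1)_k.$$

By the definition of $\theta_k$,

$$\widehat\Sigma_{k,k|P}=\frac{R_{k,k|P}+Z_{kk}-2Z_{kP}\beta+\beta^TZ_{PP}\beta}{R_{k,k|p_0(k)}}\,(1-\theta_k).$$

The terms involving $Z$ are $o(1)$. By (4.5), $|Z_{kP}\beta|\lesssim\tau\bar\beta_k$ and $|\beta^TZ_{PP}\beta|\lesssim\tau^2s\delta_k$. By Lemma 4.4, $\theta_k^2\lesssim\tau^2$. Taking logarithms gives the asserted expansion with

$$|e_k|\lesssim\tau+\tau s\delta_k+\bar\beta_k+\tau^{-1}\big|\theta_k-|P|/n\big|.$$

We bound the four terms in turn.

1. The first has $\ell_1$-norm $O(\rho)$.
2. By (4.4), the second has $\ell_1$-norm $\tilde O(\rho s)$ and squared norm $\tilde O(\tau^2s^2Nd)=\tilde O(\Delta/K)$.
3. For the third, $\|\bar\beta\|^2\le4d\|E\|^2\lesssim\rho s$ and $\|\bar\beta\|_1\le\mathbf 1^TE\mathbf 1+2d\|E\|^2$. Cauchy–Schwarz over the $O(dH)$ edges gives $\mathbf 1^TE\mathbf 1\lesssim\sqrt{dH\rho}\le d^{5/8}\rho^{1/2}/K\le\rho^2d/K$.
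4. By Lemma 4.4, the fourth has norm $\tilde O(\rho)$ and hence $\ell_1$-norm $\tilde O(\sqrt d)$.

By (4.1) and (4.2), all $\ell_1$-norms and squared norms are $\tilde O(\Delta/K)$. ∎

### 4.4. An Ordering That Reverses the Lock

*Proof of Lemma 4.2.* Label by $(m,r)$ the node of $F_m$ with the $r$-th smallest $\xi_k$.

For $s_m$ independent standard normal variables, the expected squared 2-Wasserstein distance between their empirical law and $N(0,1)$ is $O(\log\log s_m/s_m)$ (Bobkov and Ledoux, 2019, Corollary 6.14). By Jensen's inequality, their order statistics satisfy $\mathbb E\sum_r(g_{(r)}-\zeta_{m,r})^2\lesssim1$. The monotone coupling (3.2) replaces the $\xi_k$ of the layers by such variables, with expected total absolute error $O(\rho)$. Markov's inequality thus gives, w.h.p.,

$$\sum_{m,r}(\xi_{(m,r)}-\zeta_{m,r})^2\lesssim L\lesssim\sqrt d.\tag{4.7}$$

We construct $G^*$ in three steps.

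1. List all layer nodes by increasing $x_{m,r}$, breaking ties arbitrarily.
2. At the level $x=1/2$, insert a central block. It consists of all $a_t'$, then all $b'_t$, all $b_t$, all $a_t$, and the isolated nodes.
3. Insert the $v$-th node of $U_m$ after the central block, so that it is followed within $F_m$ exactly by the nodes with $f_r\ge v$. This is possible because $f_r$ is nondecreasing. Insert the nodes of $U_m'$ before the central block by the mirrored rule.

All edges that do not touch a layer are now reversed. At each ruler node, the reversed weight on either side equals its load. Incoming and outgoing weights also balance at all nodes of the lock. So $u_k(G^*)=0$ outside the layers.

For $m<L$ and $r>s_m/2$, we have $u_{(m,r)}(G^*)=-\omega_mf_r$, and the mirrored formula holds in the lower halves. Only the lower half of $F_1$ and the upper half of $F_L$ have no ruler, and together they contain $N$ nodes. By (4.3),

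$$\sum_{m,r}\big(u_{(m,r)}(G^*)+z_{m,r}\big)^2\lesssim N+\sum_{m=1}^{L-1}\frac N{h_m}\lesssim NK^3\lesssim\Delta/K.\tag{4.8}$$

The node $(m,r)$ has position $dx_{m,r}+O(J)$ in $G^*$. Therefore,

$$\kappa\mu^{G^*}_{(m,r)}=\eta\big(x_{m,r}-\tfrac12\big)+O(J/\sqrt n)=\zeta_{m,r}-z_{m,r}+O(J/\sqrt n),$$

and $dJ^2/n\lesssim1$. Outside the layers there are $O(J)$ nodes, each with $|\xi_k|+|\mu_k^{G^*}|\lesssim1$. Combining these facts with (4.7), (4.8) and Lemma 4.1 gives

$$\|y(G^*)+(1-\kappa)\mu^{G^*}\|^2\lesssim\Delta/K.$$

The claim follows from $\|\mu^{G^*}\|^2\le\Delta$ and $(1-\kappa)^2\le1-\kappa$. ∎

### 4.5. Orderings That Preserve the Lock

*Proof of Lemma 4.3.* Write $u=u(G)$, and let $M$ be the total weight of the reversed edges. Then $\|u\|_1\le2M$. As before, $\|u\|_\infty\lesssim\sqrt d\lesssim N/K$.

Since the lock is intact, the reversed weight between $U_m$ and $A_m$ equals $\sum_{k\in A_m}u_k$. The reversed weight between $F_m$ and $U_m$ equals $\sum_{k\in U_m\cup A_m}u_k$. Together with the mirrored identities, this gives

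$$M\le2\sum_{k\text{ outside the layers}}|u_k|.\tag{4.9}$$

Next, we show that the layers essentially stay in place. For each $m<L$, choose one $b_t\in B_m$ as a marker $b^{(m)}$. For large $C_0$, we have $u_{a_t}<W/2$. So the nodes of $U_m$ that precede $a_t$ carry a total load of at least $\Lambda_m/2$. Each load is at most $\omega_ms_m$, and $a_t$ precedes the marker. Hence a node of $F_m$ that follows the marker reverses edges to $U_m$ of total weight at least

$$\frac{\Lambda_m}{2s_m}\ge\frac{h_mW}{6Nh_m}\ge\frac1{24}.$$

The reversed weight between $F_m$ and $U_m$ is $\tilde O(h_mN/K)$. Thus, fewer than half of the nodes of $F_m$ follow $b^{(m)}$. By the mirrored argument, fewer than half of the nodes of $F_{m+1}$ precede it. It follows that the markers appear in their true order.

Call a node of $F_m$ *regular* if it lies after $b^{(m-1)}$ and before $b^{(m)}$, whenever these markers exist. At most $M':=24M+10J$ of the $d$ nodes are not regular. In both $G$ and $G_0$, the regular nodes appear layer by layer, so each of them moves by at most $s+M'$ positions. Consequently,

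$$\|\mu^G-\mu^{G_0}\|_1\le\rho(s+2M')\lesssim M+\Delta/K.$$

Now put $\tilde u:=y(G)-(\xi-\mu^{G_0})=u+e(G)-(\mu^G-\mu^{G_0})$. Then $\|\tilde u\|_1\lesssim M+\Delta/K$. Outside the layers, $u$ and $\tilde u$ differ by $\tilde O(\Delta/K+J)$ in $\ell_1$-norm. So (4.9) and Cauchy–Schwarz give $M\lesssim\sqrt J\|\tilde u\|+\Delta/K$. Using $\|\xi-\mu^{G_0}\|_\infty\lesssim1$, we obtain

$$\begin{aligned}\|y(G)\|^2&\ge\|\xi-\mu^{G_0}\|^2+\|\tilde u\|^2-\tilde O\big(\sqrt J\|\tilde u\|+\Delta/K\big)\\&\ge\|\xi-\mu^{G_0}\|^2-\tilde O(J+\Delta/K).\end{aligned}$$

Finally, the sum of $(\xi_k-\mu_k^{G_0})^2$ over the layers has independent terms, mean at least $d+\Delta-\tilde O(J)$, and variance $\tilde O(d)$. Chebyshev's inequality and (4.1) complete the proof. ∎

## 5. Conclusion

The chi-square calibration of the dual likelihood regions relies on two conservative steps: relaxing the alternative and taking a union over orderings. Our results show that, in the worst case, these steps buy at most a logarithmic factor in the required sample size. For $d^2\le n\le d^{5/2}/\log^Cd$, the critical value must pay for the full degrees-of-freedom bias $d^3/(24n)$. Since the corrected regions have the same closed form, this bias is easily avoided.

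Our lower bounds are asymptotic, and the examples contain weak edges whose size depends on $n$ and $d$. They contradict neither the fixed-dimensional theorem nor the simulations of Strieder and Drton (2024). We have not determined the coverage for $n$ between $d^{5/2}/\log^Cd$ and a constant multiple of $d^{5/2}$, or for $n<d\log^3d$.

## Appendix A: A Counterexample for Smaller Sample Sizes

Split $V=\{3,\dots,d\}$ into a set $V_1$ of $m=\lfloor(d-2)/2\rfloor$ confounders and a set $V_2$ of further children of the treatment $X_1$. With $\beta=(dn)^{-1/4}$, let

$$X_k=\varepsilon_k\ \ (k\in V_1),\qquad X_1=\beta\sum_{k\in V_1}X_k+\varepsilon_1,$$

$$X_2=\sum_{k\in V_1}X_k+\varepsilon_2,\qquad X_k=X_1+\varepsilon_k\ \ (k\in V_2).$$

Then $\mathcal C(1\to2)=0$ and $\beta^2m\asymp\sqrt{d/n}$.

**Proposition A.1.** *If $d\to\infty$, $d\log^3d\le n\le d^2/\log^3d$ and $q=O(d)$, then w.h.p. $0\notin\mathcal R(1\to2)$.*

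*Proof.* All statements hold w.h.p., uniformly over orderings. We have $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I_d\|=O(\sqrt{d/n})$. Hence sample conditional variances have relative error $O(\sqrt{d/n})$, and sample partial correlations have absolute error of this order. Put $\Theta:=d^2/n^{3/2}$, and note that $d\log d/n=o(\min(1,\Theta))$.

Let $x_k:=\log\widehat\Sigma_{k,k|p(k)}$ and $\Psi(G):=\sum_k\varphi(x_k)$. This differs from $T(G)$ by a term that does not depend on $G$. Define $x_k^0$ and $\Psi_0(G)$ in the same way for the errors $(\varepsilon_k)_{k\in V}$, in the induced ordering with positions $\pi'(k)$.

*Step 1: independent variables.* Write $e^{x_k^0}=\hat v_k(1-\theta_k)$, where $\hat v_k$ is the sample variance of $\varepsilon_k$, and put $\xi_k:=(1-1/\hat v_k)/\tau$. Then

$$\varphi(x_k^0)=\varphi(\log\hat v_k)+\varphi(\log(1-\theta_k))-\tau\xi_k\frac{\theta_k}{1-\theta_k}.$$

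By Lemma 4.4, replacing $\theta_k$ by $(\pi'(k)-1)/n$ changes the sum of the middle terms by $O(d^{5/2}\log d/n^2)$. Replacing $\theta_k/(1-\theta_k)$ by the same number changes the sum of the last terms by $O(\sqrt{d/n}\,(d\log d/n+d^{5/2}/n^2))$. Both errors are $o(\Theta)$. Up to a term that does not depend on $G$,

$$\Psi_0(G)=-\frac\tau n\sum_{k\in V}\xi_k\pi'(k)+o(\Theta).\tag{A.1}$$

*Step 2: comparison.* For $k\in V$, both $x_k$ and $x_k^0$ are at least $\tilde x_k$, the log residual variance of $X_k$ given $X_1,X_2$ and its predecessors in $V$. The sums of $x_k$, $x^0_k$ and $\tilde x_k$ over $V$ are each $\log\det\widehat\Sigma+O(\log d)$, because all conditional variances of $X_1$ and $X_2$ lie in $[d^{-2},d^2]$. Hence $\sum_V|x_k-x_k^0|=O(\log d)$.

For each $k$, the value $ne^{x_k^0}$ lies between a $\chi^2_{n-d+3}$ and a $\chi^2_n$ variable that do not depend on $G$. So $\max_k|x_k^0|=O(d/n)$. By convexity of $\varphi$,

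$$\Psi(G)\ge\Psi_0(G)+\varphi(x_1)+\varphi(x_2)-O(d\log d/n).$$

Suppose now that node 1 is first and node 2 is last. Then $x_k\le x_k^0$ on $V$. Moreover, $|x_1|$, $|x_2|$ and $\sum_V(x_k^0-x_k)$ are $O(\sqrt{d/n})$, the last by comparing determinants. Thus $\Psi(G)\le\Psi_0(G)+O(d/n)$ for such $G$.

Since $T_{\min}(e^{q/(dn)}-1)=O(d/n)$, every plausible ordering satisfies

$$\Psi_0(G)+\varphi(x_1)+\varphi(x_2)\le\min\Psi_0+O(d\log d/n).\tag{A.2}$$

In particular, $x_1,x_2=o(1)$. Conditioning on a node of $V_2$ would reduce the variance of $X_1$ to at most $1/2+o(1)$. Omitting a node of $V_1$ would leave $X_2$ with variance at least $2-o(1)$. So node 1 precedes $V_2$, and node 2 follows $V_1$.

*Step 3: many confounders follow the treatment.* The $\xi_k$ are independent and converge in law to $N(0,1)$, and $\Phi(-0.4)>1/3$. Thus more than a third of $V_1$ has $\xi_k>0.4$, and more than a third of $V_2$ has $\xi_k<-0.4$.

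Suppose fewer than $m/4$ confounders follow node 1. Then at least $\lfloor m/12\rfloor$ nodes of the first kind precede node 1, and we can exchange them with nodes of the second kind. This increases $\sum_k\xi_k\pi'(k)$ by at least $0.8\lfloor m/12\rfloor^2$. By (A.1), it lowers $\Psi_0$ by a constant multiple of $\Theta$, contradicting (A.2).

*Step 4: zero is excluded.* In every plausible ordering, $m'\ge m/4$ confounders therefore follow node 1, and so does node 2. The squared partial correlation of $X_1$ and $X_2$ given $p(1)$ is

$$\frac{\beta^2m'^2}{(1+\beta^2m')(1+m')}\asymp\sqrt{d/n},$$

and its sample version $\hat r^2$ has the same order. Hence $T_0(G)-T(G)\ge\hat r^2e^{-x_1}$ exceeds the available margin $O(d/n)$. ∎
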